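\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{microtype}

\hypersetup{colorlinks=true,allcolors=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\kMeans}{\textsc{$k$-Means}\xspace}
\newcommand{\kMeanspp}{\textsc{$k$-Means++}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
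\newcommand{\calH}{\mathcal{H}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Coresets for Kernel Clustering Without Positive Definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel \kMeans has coresets of size $\poly(k\epsilon^{-1})$ for every positive semidefinite kernel.
Its objective, however, is just a formula in the kernel values,
and it is often applied to indefinite kernels, such as a Gaussian of an edit distance or a geodesic distance.
Such kernels have no Hilbert feature space,
and in general metrics center-based coresets must grow with the number of points $n$.

We show that size $\poly(k\epsilon^{-1})$ suffices nonetheless,
provided that a fixed power of the kernel's induced distance satisfies the triangle inequality.
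Our coreset is a reweighted subset that is built in time $O(nk)$.
Every $k$-partition of the data has a counterpart on the coreset, and vice versa,
with the same cluster sizes and with cost within a factor $1\pm\epsilon$.
For positive semidefinite kernels, our guarantee implies the usual one for all center sets.
Although these coresets cannot be merged,
we construct one in a single pass over a stream using polylogarithmic space.
Finally, we show that being nearly positive semidefinite is no substitute for the triangle inequality:
perturbing the distances of a positive semidefinite kernel by a factor $1\pm O(\epsilon)$
can force the coreset size, or the streaming space, to be linear in $n$.
\end{abstract}

\section{Introduction}

Kernel \kMeans is usually explained geometrically.
A positive semidefinite (PSD) kernel maps the data into a Hilbert space, and one solves \kMeans there.
The objective itself can be written without this space.
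Given an $n$-point dataset $X$ and a symmetric function $K:X\times X\to\R$, define
\[
  D(x,y):=K(x,x)+K(y,y)-2K(x,y).
\]
The goal in \emph{kernel \kMeans} is to find a $k$-partition $\calP=(P_1,\dots,P_k)$ of $X$ that minimizes
\begin{equation}
  \label{eqn:obj}
  \cost(\calP):=\sum_{i=1}^k\cost(P_i),
  \qquad\text{where}\quad
  \cost(P):=\frac{1}{2|P|}\sum_{x,y\in P}D(x,y).
\end{equation}
When $K$ is PSD, $D$ is the squared distance in the feature space,
and $\cost(P)$ is the sum of squared distances from $P$ to its mean.

Objective~\eqref{eqn:obj} is also used when $K$ is \emph{indefinite},
under the names pairwise clustering~\cite{HB97} and relational \kMeans~\cite{Sza13}.
Indefinite kernels arise when strings, graphs or points on a manifold are compared using a metric $\rho$,
and $\rho$ is substituted for the Euclidean distance in a standard kernel~\cite{HB04,FLH15}.
This substitution generally destroys positive semidefiniteness, but it retains a triangle inequality.
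For $z\ge1$, call $K$ a \emph{$z$-metric kernel} if $D=d^z$ for some metric $d$ on $X$
(we allow distinct points at distance $0$).
Every PSD kernel is $2$-metric.
For an arbitrary metric $\rho$, the kernel $-\rho^z/2$ is $z$-metric,
the Laplace kernel $\exp(-\rho/\sigma)$ is $1$-metric,
and the Gaussian kernel $\exp(-\rho^2/2\sigma^2)$ is $2$-metric.\footnote{The last two claims hold because
$1-e^{-t}$ and $(1-e^{-t^2})^{1/2}$ are increasing and subadditive on $t\ge0$.}

\paragraph{Computational challenges.}
Merely evaluating~\eqref{eqn:obj} can take $\Omega(n^2)$ kernel accesses.
For PSD kernels, Jiang, Krauthgamer, Lou and Zhang~\cite{JKLZ21} overcame this using a \emph{coreset},
a reweighted subset of $\poly(k\epsilon^{-1})$ points
that preserves the cost of every $k$ centers in the feature space.
Both their sampling algorithm and the objective access the input only through $D$,
so both make sense for a $z$-metric kernel. This suggests the following question.
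\begin{quote}
\emph{Do small coresets for kernel \kMeans require positive semidefiniteness?}
\end{quote}

There are reasons to expect that they do.
The analysis of~\cite{JKLZ21} is a reduction to dimension-independent Euclidean coresets,
whereas in general $n$-point metrics, center-based coresets need $\Omega(k\epsilon^{-2}\log n)$ points~\cite{CLSS22}.
The standard repair of an indefinite kernel does not help either.
It replaces $K$ by $K+\lambda I$, which adds $\lambda(n-k)$ to the cost of every partition into $k$ nonempty clusters~\cite{RLKB03}.
If $K=-\rho^2/2$ for the shortest-path metric $\rho$ of a balanced complete bipartite graph,
then $\lambda=\Omega(n)$ is needed, while every partition originally costs at most $2n$.
A relative-error guarantee for the repaired kernel then says nothing about the original one.

\paragraph{Our approach.}
We dispense with centers and ask the coreset to reproduce \emph{partitions}.
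The $\log n$ lower bound arises because each of the $n$ points, when used as a center, can test the coreset in a different way.
In~\eqref{eqn:obj}, the role of a center is played by an entire cluster,
and we show that these averaged tests are much less diverse.
To compare a cluster of the data with a cluster of the coreset, we define for multisets $P,P'$ of equal size
\[
  \cost(P,P'):=\frac{1}{2|P|}\sum_{x\in P,\,y\in P'}D(x,y).
\]
If $K$ is PSD and $c,c'$ are the means of $P,P'$ in the feature space, then
\begin{equation}
  \label{eqn:means}
  2\cost(P,P')-\cost(P)-\cost(P')=|P|\cdot\|c-c'\|^2 .
\end{equation}
Thus the three costs agree exactly when $P$ and $P'$ have the same mean and variance.
Their agreement can be demanded of any kernel.

\subsection{Our Results}

We view a subset of $X$ with positive integer weights as a multiset.
A partition of a multiset may place copies of one point in different clusters.

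\begin{definition}
\label{def:coreset}
Let $S$ be a multiset of points from $X$ with $|S|=n$.
A $k$-partition $\calP$ of $X$ and a $k$-partition $\calP'$ of $S$ are \emph{$\epsilon$-matched}
if $|P_i|=|P'_i|$ for all $i$, and
\[
  \err(\calP,\calP'):=\sum_{i=1}^k\Big(\big|\cost(P'_i)-\cost(P_i)\big|+\big|\cost(P_i,P'_i)-\cost(P_i)\big|\Big)
  \le\epsilon\cdot\cost(\calP).
\]
We call $S$ a \emph{partition $\epsilon$-coreset} if every $k$-partition of $X$,
and every $k$-partition of $S$, belongs to an $\epsilon$-matched pair.
Its \emph{size} $\|S\|_0$ is the number of distinct points in it.
\end{definition}

In particular, matched partitions satisfy $\cost(\calP')\in(1\pm\epsilon)\cost(\calP)$.
Our main result is that the triangle inequality alone yields coresets of size independent of $n$.
We treat $z$ as a constant throughout.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
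\label{thm:informal}
For every $z$-metric kernel, a partition $\epsilon$-coreset $S$ of size $\poly(k\epsilon^{-1})$
can be constructed with probability $0.9$ in time $O(nk)$.
Given any $k$-partition of $S$, a matching partition of $X$
can be found in expected time $n\cdot\poly(k\epsilon^{-1}\log n)$.
\end{theorem}

Consequently, a $c$-approximate solution on $S$ can be turned into a $(1+O(\epsilon))c$-approximate solution on $X$.
Since cluster sizes are preserved exactly, this remains true under arbitrary constraints on these sizes.

\paragraph{Comparison to previous coresets.}
We know of no earlier coreset with relative error for indefinite kernels.
For PSD kernels, Definition~\ref{def:coreset} implies the definition of~\cite{JKLZ21}.

\begin{proposition}
\label{prop:psd}
Let $K$ be PSD and let $S$ be a partition $\epsilon$-coreset.
For every feature map $\varphi:X\to\calH$ of $K$ and every $k$-point set $C\subseteq\calH$,
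\[
  \sum_{x\in S}\min_{c\in C}\|\varphi(x)-c\|^2\in(1\pm5\sqrt\epsilon)\sum_{x\in X}\min_{c\in C}\|\varphi(x)-c\|^2 .
\]
\end{proposition}

Hence Theorem~\ref{thm:informal} contains the \kMeans coreset of~\cite{JKLZ21} for unweighted data, with a larger polynomial.
Our size bound is $O(k^5\epsilon^{-4z})$, and we do not claim that these exponents are optimal.
Tight bounds are now known in Euclidean spaces~\cite{HHLX26,PSS26},
and those remain the better choice when the kernel is PSD.

\paragraph{Technical overview.}
The construction is importance sampling~\cite{LS10,FL11} with respect to $O(k)$ anchor points,
followed by a correction that restores the exact number of points assigned to each anchor.
The main difficulty is that a partition of $S$ may exploit accidental features of the sample.

We first expand $D(x,y)$ around the anchors of $x$ and $y$.
Up to a small error, the only term that involves both points is an entry $M(x,y)$ of a bounded symmetric matrix,
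scaled by the geometric mean of their importance scores.
This single matrix captures all distance scales.
It is indefinite, but its rows are bounded vectors in a Hilbert space,
and the cost of a cluster is controlled by a weighted sum of its rows, which we call its \emph{profile}.
(Using rows as features is a familiar device in learning from proximity data~\cite{GHBO98}.)

Next, we fix how many points each cluster takes from each anchor.
After a truncation, the profiles attainable by fractional partitions form one convex set for $X$ and another for $S$.
Their support functions are values of transportation problems,
so duality turns them into sums over single points, which concentrate at a dimension-free rate.
Concentration of transportation duals was used for capacitated clustering by Prabhu et al.\ (see~\cite{PSS26} and the references there).
Finally, two profiles must be close both when tested on $X$ and when tested on $S$,
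and the latter test depends on the sample.
A second-moment bound shows that the two tests nearly agree on all pairs of clusters at once.

\paragraph{Streaming algorithms.}
The streaming algorithm of~\cite{JKLZ21} uses merge-and-reduce~\cite{HM04}.
Here positive semidefiniteness does matter,
as small partition coresets for metric kernels cannot be merged (see Section~\ref{sec:stream}).
However, our analysis tolerates crude anchors and oversampling, and this is enough for a one-pass algorithm.

\begin{theorem}[Streaming]
\label{thm:stream}
Let $K$ be a $z$-metric kernel for which all nonzero values of $D$ lie in $[1,\Phi]$.
There is a one-pass algorithm that, given $n$, $\Phi$, a stream of at most $n$ points and oracle access to $K$,
outputs a partition $\epsilon$-coreset with probability at least $0.9$.
Its space (in words) and its update time are $\poly(k\epsilon^{-1}\log(n\Phi))$.
\end{theorem}

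\paragraph{Lower bounds.}
One might hope that a relaxed triangle inequality $D(x,y)\le O(D(x,v)+D(v,y))$ would suffice,
or at least closeness to a PSD kernel. Neither does.
Call $K$ \emph{$\eta$-nearly PSD} if $D(x,y)\in(1\pm\eta)D_0(x,y)$ for all $x,y$,
where $D_0$ is induced by some PSD kernel.
The second part of the next theorem does not depend on any definition of a coreset.

\begin{theorem}[Nearly PSD kernels]
\label{thm:lower}
Let $0<\eta\le1/2$.
\begin{enumerate}
\item For $k=3$ and every even $n$, there is an $\eta$-nearly PSD kernel on $n$ points
for which every partition $\epsilon$-coreset with $\epsilon<\eta/2$ has size at least $n/2$.
\item For $k=2$ and all large $n$, there is an $\eta$-nearly PSD kernel
for which every randomized one-pass algorithm that $(1+\eta/4)$-approximates the optimal cost
on streams of at most $n$ points, with probability $2/3$, uses $\Omega(\eta n)$ bits.
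\end{enumerate}
\end{theorem}

\subsection{Comparison to Other Approaches}

Large indefinite kernels are commonly handled by low-rank approximation,
for example by the Nystr\"om method in Kre\u{\i}n spaces~\cite{OG19}.
These methods approximate the kernel matrix, and we know of no relative-error bound for~\eqref{eqn:obj} that follows from them.
Energy-based clustering~\cite{FRV17} uses objective~\eqref{eqn:obj} with a distance of negative type,
which is again the PSD case.

Sampling is known to preserve partition problems on dense graphs~\cite{GGR98,AFKK03,SS24},
and the use of LP duality to rule out spurious solutions on a sample appears already in~\cite{AFKK03}.
The two-sided form of Definition~\ref{def:coreset} is modeled on the comparison of graph quotients in~\cite{BCLSV12}.
These results control the sums $\sum_{x,y\in P_i}D(x,y)$ up to additive error $\epsilon n^2\max D$.
This is too coarse here, because clusters can be tiny and the optimal cost can be arbitrarily smaller than $\max D$.

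The closest center-free problem is min-sum clustering, which omits the factor $1/|P|$ in~\eqref{eqn:obj}.
For fixed $k$ it has approximation schemes in general metrics~\cite{FKKR03,KLRSZ26}.
As for summaries, Czumaj and Sohler~\cite{CS10} achieve size $\poly(k\log n)$ with constant-factor error.
Dallal and Krauthgamer~\cite{DK26} preserve all partitions within $1\pm\epsilon$
using $\epsilon^{-O(\mathrm{ddim})}k\log n$ points in metrics of doubling dimension $\mathrm{ddim}$,
and derive a three-pass streaming algorithm.
They move every point to a nearby representative, which is why the dimension enters their bound.
In our setting most points may be far from all of $S$,
and the correspondence between $X$ and $S$ is chosen separately for each partition.
The objectives differ, so their results and ours are formally incomparable.

\section{Preliminaries}

\paragraph{Notations.}
For a multiset $Q$, both $|Q|$ and $\sum_{x\in Q}$ count points with multiplicity,
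and we refer to the $|Q|$ elements of $Q$ as \emph{copies}.
For a set $V$, the multiset $Q\cap V$ consists of all copies in $Q$ of points of $V$.
We write $\uplus$ for the union that adds multiplicities, and $[k]:=\{1,\dots,k\}$.
Clusters may be empty, in which case all their costs are $0$.
Let $\OPT$ be the minimum of~\eqref{eqn:obj} over $k$-partitions of $X$.
Constants hidden in $O(\cdot)$, and the degree in $\poly(\cdot)$, depend only on $z$.

\paragraph{Data model.}
As in~\cite{JKLZ21}, a point occupies one word, and a kernel evaluation takes unit time.
The input $X$ is unweighted, but it may contain coincident points.

\paragraph{Metric kernels.}
We use the triangle inequality through the following standard bounds.

\begin{fact}
\label{fact:tri}
Let $K$ be $z$-metric, let $0<\delta\le1$, and let $\Lambda:=(3z/\delta)^{z-1}$. For all $x,x',y\in X$,
\[
  |D(x,y)-D(x',y)|\le\delta D(x',y)+\Lambda D(x,x').
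\]
Moreover, $D(x_0,x_j)\le j^{z-1}\sum_{i=1}^jD(x_{i-1},x_i)$ for all $x_0,\dots,x_j\in X$.
\end{fact}
\begin{proof}
Let $q=d(x',y)$ and $r=d(x,x')$. By convexity, the left-hand side is at most $(q+r)^z-q^z$,
and $(q+r)^z\le(1+t)^{z-1}q^z+(1+1/t)^{z-1}r^z$ for all $t>0$.
Take $t=\delta/(2z)$. The second claim is Jensen's inequality.
\end{proof}

Write $D(x,A):=\min_{b\in A}D(x,b)$,
and let $\Delta^\star$ be the minimum of $\sum_{x\in X}D(x,A)$ over $A\subseteq X$ with $|A|\le k$.
A uniformly random center from a cluster $P$ serves $P$ at expected cost $2\cost(P)$, hence
\begin{equation}
  \label{eqn:medoid}
  \Delta^\star\le2\OPT .
\end{equation}

\paragraph{Known tools.}
The seeding procedure of \kMeanspp~\cite{AV07} starts from a uniformly random point.
It then repeatedly adds to the current set $A$ a point $x$ drawn with probability proportional to $D(x,A)$,
and stops early if all these values are $0$.

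\begin{theorem}[\cite{Wei16}]
\label{thm:wei}
If $D=d^z$ for a metric $d$, then the set $A$ obtained by seeding $2k$ points
satisfies $\E\sum_{x\in X}D(x,A)\le2^{O(z)}\Delta^\star$.
\end{theorem}

Below, $\sigma_j$ and $\sigma_{jl}$ are independent uniform signs.

\begin{theorem}[Vector contraction~\cite{Mau16}]
\label{thm:maurer}
Let $h:[-1,1]^q\to\R$ be $c$-Lipschitz in the Euclidean norm,
let $T\subseteq([-1,1]^q)^r$, and let $p_1,\dots,p_r\ge0$. Then
\[
  \E\sup_{t\in T}\sum_{j=1}^r\sigma_jp_j\,h(t_j)\le\sqrt2\,c\cdot\E\sup_{t\in T}\sum_{j=1}^r\sum_{l=1}^q\sigma_{jl}\,p_j\,t_{jl}.
\]
\end{theorem}

\paragraph{Partition coresets for PSD kernels.}
We now verify that our definition implies the center-based one.

\begin{proof}[Proof of Proposition~\ref{prop:psd}]
Let $C=\{y_1,\dots,y_k\}$, and let $\calP,\calP'$ be $\epsilon$-matched, with cluster means $c_i,c'_i$.
Put $J=\cost(\calP)$. Serving $P_i$ (respectively $P'_i$) from $y_i$ for every $i$ costs
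\[
  T=J+\sum_i|P_i|\,\|c_i-y_i\|^2,
  \qquad
  T'=\cost(\calP')+\sum_i|P_i|\,\|c'_i-y_i\|^2 .
\]
By~\eqref{eqn:means}, $\sum_i|P_i|\,\|c_i-c'_i\|^2\le2\epsilon J$. Cauchy--Schwarz then gives
\[
  |T-T'|\le\epsilon J+2\epsilon J+2\sqrt{2\epsilon J(T-J)}\le(3\epsilon+\sqrt{2\epsilon})\,T\le5\sqrt\epsilon\,T.
\]
Choosing $\calP$ to be the nearest-center partition of $X$ proves the upper bound,
and choosing $\calP'$ to be the nearest-center partition of $S$ proves the lower bound.
\end{proof}

\section{Coresets for Metric Kernels}

\begin{theorem}
\label{thm:main}
Fix $z\ge1$. There is an algorithm that receives an $n$-point dataset $X$, an oracle for a $z$-metric kernel on $X$,
an integer $k\ge1$ and $0<\epsilon<1$, runs in time $O(nk)$, and outputs a multiset $S$.
With probability at least $0.9$, the following both hold.
\begin{enumerate}
\item $S$ is a partition $\epsilon$-coreset of size $\|S\|_0=O(k^5\epsilon^{-4z})$.
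\item For every $k$-partition of $S$, an $\epsilon$-matched $k$-partition of $X$
can be computed in expected time $n\cdot\poly(k\epsilon^{-1}\log n)$.
\end{enumerate}
\end{theorem}

We first describe the algorithm and reduce the theorem to Proposition~\ref{prop:anchored},
which is used again for streaming.
We then prove this proposition in three steps:
costs are determined by profiles (Section~\ref{sec:profiles}),
the sample satisfies three concentration bounds (Section~\ref{sec:conc}),
and these bounds let us transfer every profile between $X$ and $S$ (Section~\ref{sec:transfer}).

\subsection{Description of the Construction}

An \emph{anchoring} is a set $A\subseteq X$ of $m$ anchors, together with a map $x\mapsto\bar x$ from $X$ to $A$
that fixes every anchor. The point $\bar x$ need not be the anchor nearest to $x$.
The \emph{cell} of $b\in A$ is $V_b:=\{x\in X:\bar x=b\}$, and $n_b:=|V_b|$.
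The cost of the anchoring is $\Delta:=\sum_{x\in X}D(x,\bar x)$. Define the \emph{score}
\begin{equation}
  \label{eqn:score}
  \mu(x):=\frac{D(x,\bar x)}{2\Delta}+\frac{1}{2m\,n_{\bar x}},
\end{equation}
where $0/0:=0$, and let $\mu(Q):=\sum_{x\in Q}\mu(x)$.
Then $\mu(X)\le1$ and $\mu(V_b)\ge1/(2m)$, and the smallest score in $V_b$ is $\mu(b)=1/(2mn_b)$.

Given an integer $s$, call positive integers $(w_x)_{x\in X}$ \emph{$s$-admissible} if
$w_x\le\max\{1,1/(s\mu(x))\}$ for all $x$.
Algorithm~\ref{alg:main} computes an anchoring and admissible weights, and passes them to Algorithm~\ref{alg:sample}.

\begin{algorithm}[t]
\caption{Partition $\epsilon$-coreset for a $z$-metric kernel}
\label{alg:main}
\begin{algorithmic}[1]
\State choose $A$ by seeding $2k$ points, and let $\bar x$ be an anchor nearest to $x$
\State let $s\gets\Theta(k^5\epsilon^{-4z})$, and compute the scores~\eqref{eqn:score}
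\State for all $x\in X$, let $w_x\gets\max\{1,\lfloor1/(s\mu(x))\rfloor\}$
\State \Return \textsc{Sample-and-Balance}$(X,w)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Sample-and-Balance}$(X,w)$, for a given anchoring}
\label{alg:sample}
\begin{algorithmic}[1]
\State independently for each $x\in X$, with probability $1/w_x$ put $w_x$ copies of $x$ in $S$
\For{$b\in A$}
  \State if $|S\cap V_b|<n_b$, add copies of $b$ until equality holds
  \State if $|S\cap V_b|>n_b$, delete the copies of smallest score in $S\cap V_b$ until equality holds
\EndFor
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:anchored}
For every $z\ge1$ there is $C_z\ge2$ such that the following holds for all $z$-metric kernels.
Fix an anchoring with $m$ anchors and cost $\Delta\le\alpha\OPT$, where $\alpha\ge1$,
and fix $s$-admissible weights for some
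\[
  s\ge C_z\,m\,k^4(\alpha/\epsilon)^{4z}.
\]
With probability at least $0.95$, the output $S$ of Algorithm~\ref{alg:sample} is a partition $\epsilon$-coreset,
and for every $k$-partition of $S$ an $\epsilon$-matched partition of $X$
can be computed in expected time $n\cdot\poly(s,\|S\|_0,\log n)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:wei}, \eqref{eqn:medoid} and Markov's inequality,
with probability $0.99$ the anchoring in Algorithm~\ref{alg:main} has cost $O(\OPT)$.
Proposition~\ref{prop:anchored} then applies with $m\le2k$ and $\alpha=O(1)$.
The chosen weights satisfy $1/w_x\le2s\mu(x)$, so $\|S\|_0\le200s+2k$ with probability $0.99$.
Seeding takes time $O(nk)$. The remaining steps take time $O(n)$, using weighted selection for the deletions.
\end{proof}

For the rest of this section, fix the setting of Proposition~\ref{prop:anchored} and let
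\[
  \gamma:=(m/s)^{1/4}<1 .
\]
Let $0<\delta\le1$ be a parameter to be chosen at the end, and let $\Lambda$ be as in Fact~\ref{fact:tri}.
Call $x$ \emph{heavy} if $\mu(x)>1/s$, and \emph{light} otherwise.
A heavy point has $w_x=1$, and a light point has $w_x\mu(x)\le1/s$.

Balancing affects only light points.
Indeed, a cell with a deficit contains a light point, so its anchor is light,
and a surplus never exceeds the number of light copies in the cell.
Therefore \emph{each heavy point appears exactly once in $S$, and in each cell $X$ and $S$ have the same number of light copies}.

\subsection{Profiles Determine Costs}
\label{sec:profiles}

Let $u(x):=2\Delta\mu(x)$, and note that $u(x)\ge D(x,\bar x)$.

\begin{lemma}
\label{lemma:expand}
There are a function $L:X\times A\to[-1,1]$ and a symmetric function $M:X\times X\to[-1,1]$,
each computable with $O(1)$ kernel accesses per entry, such that for all $x,y\in X$,
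\[
  D(x,y)=D(\bar x,\bar y)+\Lambda\Big(u(x)L(x,\bar y)+u(y)L(y,\bar x)+2\sqrt{u(x)u(y)}\,M(x,y)\Big)+E(x,y),
\]
where $|E(x,y)|\le2^{z+1}\delta\,\big(D(\bar x,\bar y)+u(x)+u(y)\big)$.
\end{lemma}
\begin{proof}
If $\Delta=0$, take $L=M=0$. Otherwise, define
\[
  R_1(x,b):=D(x,b)-D(\bar x,b),
  \qquad
  R_2(x,y):=D(x,y)-D(\bar x,y)-D(x,\bar y)+D(\bar x,\bar y).
\]
Then $D(x,y)=D(\bar x,\bar y)+R_1(x,\bar y)+R_1(y,\bar x)+R_2(x,y)$, and Fact~\ref{fact:tri} gives
\[
  |R_1(x,b)|\le\delta D(\bar x,b)+\Lambda u(x).
\]
Since $R_2$ is symmetric, to bound it we may assume $u(x)\le u(y)$.
Apply Fact~\ref{fact:tri} to its first two terms and to its last two terms,
and use $D(\bar x,y)\le2^{z-1}(D(\bar x,\bar y)+u(y))$. This yields
\[
  |R_2(x,y)|\le\delta D(\bar x,y)+\delta D(\bar x,\bar y)+2\Lambda u(x)
  \le2^z\delta\big(D(\bar x,\bar y)+u(x)+u(y)\big)+2\Lambda\sqrt{u(x)u(y)} .
\]
Let $L(x,b)$ be $R_1(x,b)/(\Lambda u(x))$ clipped to $[-1,1]$,
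and let $M(x,y)$ be $R_2(x,y)/(2\Lambda\sqrt{u(x)u(y)})$ clipped to $[-1,1]$.
In each case the loss from clipping is at most the term proportional to $\delta$ above, and $2+2^z\le2^{z+1}$.
\end{proof}

Write $L_x:=L(x,\cdot)\in\R^A$ and $M_x:=M(x,\cdot)\in\R^X$. For a multiset $Q$, let
\[
  \ell_Q:=\sum_{x\in Q}\mu(x)L_x,
  \qquad
  F_Q:=\sum_{x\in Q}\sqrt{\mu(x)/|Q|}\;M_x .
\]
The \emph{profile} of a partition $\calP$ is $\pi(\calP):=(\ell_{P_i},F_{P_i})_{i\in[k]}$,
and its \emph{table} is $(|P_i\cap V_b|)_{i\in[k],b\in A}$.
For $Y\in\{X,S\}$ and $F,G\in\R^X$, let $\langle F,G\rangle_Y:=\sum_{y\in Y}\mu(y)F(y)G(y)$
and $\|F\|_Y:=\langle F,F\rangle_Y^{1/2}$. We measure profiles by
\[
  \big\|(\ell_i,F_i)_{i\in[k]}\big\|_Y:=\sum_{i=1}^k\big(\|\ell_i\|_\infty+\|F_i\|_Y\big).
\]
This is a norm for $Y=X$ and a seminorm for $Y=S$.

\begin{lemma}
\label{lemma:cost}
Suppose $\mu(S)=O(1)$. Let $\calP$ and $\calP'$ be $k$-partitions of $X$ and $S$ with the same table,
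and let $\zeta:=\pi(\calP)-\pi(\calP')$. Then
\[
  \err(\calP,\calP')\le O(\delta)\big(\cost(\calP)+\Delta\big)+O(\Lambda\Delta)\big(\|\zeta\|_X+\|\zeta\|_S\big).
\]
\end{lemma}
\begin{proof}
Fix $i$ with $W:=|P_i|>0$. Let $n_{ib}:=|P_i\cap V_b|$ and $J_i:=\frac1{2W}\sum_{b,b'\in A}n_{ib}n_{ib'}D(b,b')$.
For $Q,R\in\{P_i,P'_i\}$, summing Lemma~\ref{lemma:expand} over $x\in Q$ and $y\in R$ gives
\begin{equation}
  \label{eqn:summed}
  \cost(Q,R)=J_i+\Lambda\Delta\Big(\sum_{b\in A}\frac{n_{ib}}{W}\big(\ell_Q(b)+\ell_R(b)\big)+2B(Q,R)\Big)
  \pm2^{z+1}\delta\big(J_i+\Delta\mu(Q)+\Delta\mu(R)\big),
\end{equation}
where
\[
  B(Q,R):=\frac1W\sum_{x\in Q,\,y\in R}\sqrt{\mu(x)\mu(y)}\,M(x,y)=\sum_{y\in R}\sqrt{\mu(y)/W}\,F_Q(y).
\]
The form $B$ is symmetric. Applying Cauchy--Schwarz over the $W$ copies in $R$, we get
\[
  |B(P'_i,P_i)-B(P_i,P_i)|\le\|F_{P'_i}-F_{P_i}\|_X,
  \qquad
  |B(P'_i,P'_i)-B(P_i,P'_i)|\le\|F_{P'_i}-F_{P_i}\|_S .
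\]
The sum over $b$ in~\eqref{eqn:summed} varies by at most $2\|\ell_{P_i}-\ell_{P'_i}\|_\infty$ over the choices of $Q,R$.
Finally, $D(\bar x,\bar y)\le3^{z-1}(D(x,y)+u(x)+u(y))$ by Fact~\ref{fact:tri},
so $J_i\le3^{z-1}(\cost(P_i)+2\Delta\mu(P_i))$.
The lemma follows by summing over $i$.
\end{proof}

\subsection{Concentration of the Sample}
\label{sec:conc}

We use three classes of functions from $X$ to $[-1,1]$, none of which depends on the sample:
\begin{itemize}
\item $\calL$ consists of the functions $x\mapsto a\cdot L_x$, where $a\in\R^A$ and $\|a\|_1\le1$;
\item $\calM$ consists of the functions $x\mapsto\langle\theta,M_x\rangle_X$, where $\theta\in\R^X$ and $\|\theta\|_X\le1$;
\item $\calG$ consists of the functions $X\to[0,1]$ that, within each cell, are nonincreasing functions of $\mu(x)$.
\end{itemize}
Let $\calF$ be the class of all functions
\[
  f(x)=\max_{i\in[k]}\big\{\phi_i(x)+g_i(x)\psi_i(x)-4e_i(x)\big\},
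  \qquad\phi_i\in\calL,\quad\psi_i\in\calM,\quad g_i,e_i\in\calG .
\]
Also let $N(x,x'):=\langle M_x,M_{x'}\rangle_S-\langle M_x,M_{x'}\rangle_X$.

\begin{lemma}
\label{lemma:good}
With probability at least $0.95$, all of the following hold:
\begin{align}
  \mu(S)&=O(1), \label{eqn:G1}\\
  \sup_{f\in\calF}\Big|\sum_{x\in S}\mu(x)f(x)-\sum_{x\in X}\mu(x)f(x)\Big|&=O(k\gamma^2), \label{eqn:G2}\\
  \sum_{x,x'\in X\uplus S}\mu(x)\mu(x')N(x,x')^2&=O(\gamma^4). \label{eqn:G3}
\end{align}
\end{lemma}
\begin{proof}
Let $\hat\mu(x)$ be $\mu(x)$ times the multiplicity of $x$ before balancing.
These variables are independent, and they satisfy
\[
  \E\hat\mu(x)=\mu(x),\qquad|\hat\mu(x)-\mu(x)|\le1/s,\qquad\Var\hat\mu(x)\le\mu(x)/s .
\]
Let $\tau$ be the total score of the copies added or deleted during balancing.
We bound four expectations, and the lemma then follows from Markov's inequality and a union bound.

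\emph{Balancing.}
Let $\hat n_b$ be the number of copies in $V_b$ before balancing, and let $r_b:=|\hat n_b-n_b|/n_b$.
Every light $x\in V_b$ has $w_x\le2mn_b/s$, so $\Var\hat n_b\le2mn_b^2/s$ and $\E r_b^2\le2\gamma^4$.
The copies added to $V_b$ have total score at most $r_b/(2m)$.
The deleted copies have the smallest scores and form at most an $r_b$ fraction of the copies in $V_b$,
so their total score is at most $r_b\hat\mu(V_b)$.
Since $\mu(V_b)\ge1/(2m)\ge1/s$, we have $\E\hat\mu(V_b)^2\le\mu(V_b)^2+\mu(V_b)/s\le2\mu(V_b)^2$.
By Cauchy--Schwarz,
\[
  \E\tau\le\sqrt2\gamma^2\sum_{b\in A}\Big(\frac1{2m}+\sqrt2\,\mu(V_b)\Big)\le3\gamma^2 .
\]
In particular $\E\mu(S)\le1+\E\tau\le4$, which gives~\eqref{eqn:G1}.

\emph{Proof of~\eqref{eqn:G2}.}
Since $|f|\le6$, the left-hand side is at most $6\tau+\sup_f|\sum_x(\hat\mu(x)-\mu(x))f(x)|$.
Here and in the rest of this paragraph, $x$ ranges over the light points of $X$.
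By symmetrization, and because $0\in\calF$,
the expectation of this supremum is at most $4\,\E\,\mathrm{Rad}(\calF)$, where
\[
  \mathrm{Rad}(\calF):=\E_\sigma\sup_{f\in\calF}\sum_x\sigma_x\hat\mu(x)f(x).
\]
The map $(\phi_i,\psi_i,g_i,e_i)_{i\in[k]}\mapsto\max_i\{\phi_i+g_i\psi_i-4e_i\}$ is $5$-Lipschitz on $[-1,1]^{4k}$.
Hence, by Theorem~\ref{thm:maurer},
\[
  \mathrm{Rad}(\calF)\le5\sqrt2\,k\,\big(\mathrm{Rad}(\calL)+\mathrm{Rad}(\calM)+2\,\mathrm{Rad}(\calG)\big).
\]
Let $U:=\sum_x\hat\mu(x)^2$, and let $U_b$ be the contribution of cell $V_b$ to $U$. Then
\[
  \mathrm{Rad}(\calL)\le\E_\sigma\Big\|\sum_x\sigma_x\hat\mu(x)L_x\Big\|_2\le\sqrt{mU},
  \qquad
  \mathrm{Rad}(\calM)=\E_\sigma\Big\|\sum_x\sigma_x\hat\mu(x)M_x\Big\|_X\le\sqrt U .
\]
For $\calG$, order each cell by increasing score.
On a cell, every $g\in\calG$ is a convex combination of indicators of (possibly empty) prefixes.
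Doob's maximal inequality thus gives $\mathrm{Rad}(\calG)\le\sum_b2\sqrt{U_b}\le2\sqrt{mU}$.
Since $\E U=\sum_xw_x\mu(x)^2\le1/s$, we conclude that $\E\,\mathrm{Rad}(\calF)=O(k\gamma^2)$.

\emph{Proof of~\eqref{eqn:G3}.}
Let $\hat N(x,x'):=\sum_{y\in X}(\hat\mu(y)-\mu(y))M(x,y)M(x',y)$, so that $|N-\hat N|\le\tau$ entrywise.
The copies of a point $x$ in $X\uplus S$ have total score at most
$\omega(x):=\mu(x)+\hat\mu(x)+\mathbf 1[x\in A]/(2m)$.
The left-hand side of~\eqref{eqn:G3} is therefore at most
\[
  2\tau^2(1+\mu(S))^2+2\sum_{x,x'\in X}\omega(x)\omega(x')\hat N(x,x')^2 .
\]
The first term is $O(\gamma^4)$ whenever $\tau=O(\gamma^2)$ and~\eqref{eqn:G1} holds.
For the second, fix $x,x'$ and condition on $\hat\mu(x)$ and $\hat\mu(x')$, which determine $\omega(x)\omega(x')$.
The terms $y\in\{x,x'\}$ contribute at most $2/s$ to $|\hat N(x,x')|$.
The other terms have mean $0$ and total variance at most $1/s$.
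The conditional expectation of $\hat N(x,x')^2$ is thus at most $4/s^2+1/s\le3/s$,
and the sum has expectation at most $(3/s)\,\E(\sum_x\omega(x))^2=O(1/s)=O(\gamma^4)$.
\end{proof}

From now on we assume~\eqref{eqn:G1}--\eqref{eqn:G3}.
The last of these implies that the two ways of comparing profiles nearly agree.

\begin{lemma}
\label{lemma:norms}
Let $\calP$ and $\calP'$ be $k$-partitions of $X$ and $S$ with the same table,
and let $\zeta:=\pi(\calP)-\pi(\calP')$. Then $\big|\|\zeta\|_X-\|\zeta\|_S\big|=O(k\gamma)$.
\end{lemma}
\begin{proof}
Fix $i$ with $W:=|P_i|>0$, and let $G:=F_{P_i}-F_{P'_i}$.
Then $G=\sum_{x\in P_i\uplus P'_i}c_xM_x$, where each copy has a coefficient $c_x=\pm\sqrt{\mu(x)/W}$.
By Cauchy--Schwarz over the $4W^2$ pairs of copies, and by~\eqref{eqn:G3},
\[
  \big|\|G\|_S^2-\|G\|_X^2\big|=\Big|\sum_{x,x'\in P_i\uplus P'_i}c_xc_{x'}N(x,x')\Big|
  \le2\Big(\sum_{x,x'\in P_i\uplus P'_i}\mu(x)\mu(x')N(x,x')^2\Big)^{1/2}=O(\gamma^2).
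\]
Hence $\big|\|G\|_S-\|G\|_X\big|=O(\gamma)$. Now sum over $i$.
\end{proof}

\subsection{Transferring Partitions}
\label{sec:transfer}

Fix a $k$-partition $\calQ$ of either $X$ or $S$.
Empty clusters will be matched with empty clusters, so we assume $W_i:=|Q_i|>0$ for all $i$.
(The class $\calF$ also contains the maxima of fewer than $k$ terms.)
Let $t_{ib}$ be the number of light copies in $Q_i\cap V_b$.

For $Z\in\{X,S\}$, a \emph{plan on $Z$} assigns to each copy $x\in Z$ a probability vector $(\beta_{xi})_{i\in[k]}$,
subject to two conditions.
Each heavy point is assigned entirely to its cluster in $\calQ$, and
\[
  \sum_{\text{light }x\in Z\cap V_b}\beta_{xi}=t_{ib}\qquad\text{for all }i\in[k],\ b\in A .
\]
Plans exist on both $X$ and $S$, because they have the same number of light copies in each cell.
An integral plan is a partition with the same table as $\calQ$, and $\calQ$ itself is an integral plan.

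The coefficient $\sqrt{\mu(x)/W_i}$ in a profile can be much larger than $\mu(x)$, so we truncate it.
Let $g_i(x):=\min\{1,\gamma/\sqrt{W_i\mu(x)}\}$, and note that $g_i\in\calG$.
The \emph{truncated profile} of a plan $\beta$ on $Z$ is
\[
  \tilde\pi(\beta):=\Big(\sum_{x\in Z}\beta_{xi}\,\mu(x)L_x,\ \ \frac1\gamma\sum_{x\in Z}\beta_{xi}\,\mu(x)g_i(x)M_x\Big)_{i\in[k]} .
\]
The new coefficient is $\mu(x)g_i(x)/\gamma=\min\{\mu(x)/\gamma,\sqrt{\mu(x)/W_i}\}$.
It differs from $\sqrt{\mu(x)/W_i}$ only when the latter is below $\gamma/W_i$.
Since cluster $i$ has $W_i$ copies, every integral plan $\calR$ satisfies
\begin{equation}
  \label{eqn:trunc}
  \|\pi(\calR)-\tilde\pi(\calR)\|_Y=O(k\gamma)\qquad\text{for }Y\in\{X,S\}.
\end{equation}

\begin{lemma}
\label{lemma:frac}
For each $Z\in\{X,S\}$, there is a plan $\beta$ on $Z$ with $\|\tilde\pi(\beta)-\tilde\pi(\calQ)\|_X=O(k\gamma)$.
\end{lemma}
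\begin{proof}
The truncated profiles of plans on $Z$ form a compact convex set $C_Z$, and $\tilde\pi(\calQ)\in C_X\cup C_S$.
By the separation theorem, it suffices to show that every linear functional of dual norm at most $1$
has the same maximum over $C_X$ and over $C_S$, up to $O(k\gamma)$.
Such a functional has the form $(\ell_i,F_i)_i\mapsto\sum_i(a_i\cdot\ell_i+\langle\theta_i,F_i\rangle_X)$,
where $\|a_i\|_1\le1$ and $\|\theta_i\|_X\le1$ for all $i$.
Its value at $\tilde\pi(\beta)$ is
\[
  \frac1\gamma\sum_{x\in Z}\sum_{i}\beta_{xi}\,\mu(x)h_i(x),
  \qquad\text{where}\quad
  h_i(x):=\gamma\,a_i\cdot L_x+g_i(x)\langle\theta_i,M_x\rangle_X\in[-2,2].
\]
Heavy points contribute the same amount for both choices of $Z$. For the light copies, LP duality gives
\begin{equation}
  \label{eqn:dual}
  \max_\beta\sum_{\text{light }x\in Z}\sum_i\beta_{xi}\,\mu(x)h_i(x)
  =\min_{\lambda\in\R^{[k]\times A}}\Big\{\sum_{i,b}t_{ib}\lambda_{ib}+\sum_{\text{light }x\in Z}\mu(x)f_\lambda(x)\Big\},
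\end{equation}
where $f_\lambda(x):=\max_i\{h_i(x)-\lambda_{i\bar x}/\mu(x)\}$.

Adding a constant to $\lambda_{1b},\dots,\lambda_{kb}$ does not change the dual objective,
because $V_b$ contains exactly $\sum_it_{ib}$ light copies.
We may thus restrict to $\lambda$ with $\min_i\lambda_{ib}=0$ for all $b$.
Then $f_\lambda\ge-2$, so capping each penalty $\lambda_{i\bar x}/\mu(x)$ at $4$ does not change $f_\lambda$.
In other words, $f_\lambda=\max_i\{h_i-4e_i\}$, where $e_i(x):=\min\{1,\lambda_{i\bar x}/(4\mu(x))\}$.
Since $e_i\in\calG$, we have $f_\lambda\in\calF$.

Heavy points cancel in~\eqref{eqn:G2}.
Hence for every such $\lambda$, the dual objectives for $Z=X$ and $Z=S$ differ by $O(k\gamma^2)$,
and so do their minima. Dividing by $\gamma$ completes the proof.
\end{proof}

\begin{lemma}
\label{lemma:round}
Every plan $\beta$ on $Z\in\{X,S\}$ can be rounded, in time $O(nk)$, to a random integral plan $\calR$ on $Z$
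such that $\E\|\tilde\pi(\calR)-\tilde\pi(\beta)\|_Y=O(k\gamma)$ for both $Y\in\{X,S\}$.
\end{lemma}
\begin{proof}
First assign each light copy $x$ independently, to cluster $i$ with probability $\beta_{xi}$.
We keep the functions $g_i$ fixed, so the formula for $\tilde\pi$ applies to this assignment and has expectation $\tilde\pi(\beta)$.
We have $\sum_{\text{light }x\in Z}\mu(x)^2\le\mu(Z)/s=O(1/s)$.
By computing variances, for each $i$ the expected deviation is $O(\sqrt{m/s})=O(\gamma^2)$ in the first component
(even in the Euclidean norm), and $O(1/(\gamma\sqrt s))=O(\gamma)$ in the second.

Next we restore the table.
Let $\xi_{ib}\ge0$ be the excess over $t_{ib}$ of the number of light copies from $V_b$ that cluster $i$ received.
This number has mean $t_{ib}$ and variance at most $t_{ib}$, so $\E\xi_{ib}\le\sqrt{t_{ib}}$.
Remove the $\xi_{ib}$ copies of smallest score among them,
and distribute the removed copies among the clusters that have a deficit in the same cell.
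If $t_{ib}=0$, nothing is removed. Otherwise, the removed copies have total score at most
\[
  \xi_{ib}\cdot\min\Big\{\frac1s,\ \frac{\mu(Z\cap V_b)}{t_{ib}}\Big\}\le\xi_{ib}\sqrt{\frac{\mu(Z\cap V_b)}{s\,t_{ib}}} .
\]
The expected total score of all moved copies is therefore at most
$k\sum_b\sqrt{\mu(Z\cap V_b)/s}\le k\sqrt{m\mu(Z)/s}=O(k\gamma^2)$.
Moving a copy $x$ changes $\tilde\pi$ by $O(\mu(x)/\gamma)$ in $\|\cdot\|_Y$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anchored}]
Assume the event of Lemma~\ref{lemma:good}.
Given a $k$-partition $\calQ$ of one of $X$ and $S$,
apply Lemmas~\ref{lemma:frac} and~\ref{lemma:round} with $Z$ being the other one.
By~\eqref{eqn:trunc} and Lemma~\ref{lemma:norms},
$\calQ$ belongs to a pair $(\calP,\calP')$ that has a common table and satisfies
\begin{equation}
  \label{eqn:close}
  \|\pi(\calP)-\pi(\calP')\|_X+\|\pi(\calP)-\pi(\calP')\|_S=O(k\gamma).
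\end{equation}
Since $\Delta\le\alpha\OPT\le\alpha\cost(\calP)$, Lemma~\ref{lemma:cost} gives
\[
  \err(\calP,\calP')\le O\big(\alpha(\delta+\Lambda k\gamma)\big)\cdot\cost(\calP).
\]
Let $\delta$ be a small constant multiple of $\epsilon/\alpha$, so that $\Lambda=O((\alpha/\epsilon)^{z-1})$.
Our assumption on $s$ means that $k\gamma\le C_z^{-1/4}(\epsilon/\alpha)^z$.
For large enough $C_z$, the pair is thus $\epsilon$-matched.

It remains to find $\calP$ efficiently when $\calQ=\calP'$ is a given partition of $S$.
For this we work with $\|\cdot\|_S$, which involves only the entries $M(x,y)$ with $y\in S$.
We discard all other coordinates, and compute the needed entries of $L$ and $M$ in time $O(n(m+\|S\|_0))$.
Let $p^\star:=\tilde\pi(\calP')$.
By~\eqref{eqn:close} and~\eqref{eqn:trunc}, some $p\in C_X$ satisfies $\|p-p^\star\|_S=O(k\gamma)$.

Equip profiles with the inner product $\sum_i(\ell_i\cdot\ell'_i+\langle F_i,F'_i\rangle_S)$,
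and let $\Theta$ be the dual unit ball of $\|\cdot\|_S$, which is a product of $\ell_1$ balls and Euclidean balls.
With respect to this inner product, $\Theta$ has diameter $O(\sqrt k)$,
while $p^\star$ and all points of $C_X$ have length $O(\sqrt m/\gamma)$.
Run projected online gradient ascent on $\Theta$ for $s$ rounds.
In round $j$, given $\theta_j$, let $p_j$ minimize $\langle\theta_j,p\rangle$ over $p\in C_X$,
and use the payoff function $\theta\mapsto\langle\theta,p_j-p^\star\rangle$.
The regret after $s$ rounds is at most a constant times $\sqrt s$,
times the diameter, times the largest gradient length~\cite{Zin03}.
Hence the average $\bar p$ of $p_1,\dots,p_s$ satisfies
\[
  \|\bar p-p^\star\|_S=\max_{\theta\in\Theta}\langle\theta,\bar p-p^\star\rangle
  \le\frac1s\sum_{j=1}^s\langle\theta_j,p_j-p^\star\rangle+O\Big(\frac{\sqrt{km}}{\gamma\sqrt s}\Big)=O(k\gamma).
\]
Computing $p_j$ amounts to one transportation problem with $k$ sinks in each cell,
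which takes time $n\cdot\poly(k,\log n)$ in total~\cite{TN95}.

The point $\bar p$ is the truncated profile of the average of the $s$ plans found.
Apply Lemma~\ref{lemma:round} to this average plan repeatedly,
until the change in $\|\cdot\|_S$ is at most twice the bound on its expectation.
This takes at most two attempts in expectation.
By~\eqref{eqn:trunc} and Lemma~\ref{lemma:norms}, the resulting partition $\calP$ satisfies~\eqref{eqn:close}
with a larger constant, which we absorb into $C_z$.
\end{proof}

\section{Streaming Algorithm}
\label{sec:stream}

We first explain why merge-and-reduce is unavailable, even for $k=1$.
Let $X$ consist of $n$ points with $D(x,x')=2$ for all $x\ne x'$, so that $\cost(X)=n-1$.
Let $S$ be any partition $0.1$-coreset for $X$ of size at most $n/2$.
Now add a set $Y$ of $n$ coincident points, where $D(x,y)=2$ if $x$ appears in $S$ and $D(x,y)=1$ for all other $x\in X$.
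The extended $D$ is still a metric. However, $\cost(X\uplus Y)\le1.25n$,
whereas $\cost(S\uplus Y)=n+\cost(S)/2\ge1.45n-1$.

We therefore sample only once, using anchors chosen by Meyerson's online rule~\cite{Mey01}.

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
As long as the stream has at most $k$ distinct locations, we store one point and a counter for each of them.
If this lasts until the end, we have an exact coreset. Assume henceforth that $1\le\Delta^\star\le n\Phi$.

\emph{Anchoring.}
We execute one run for each power of two $G\in[1,2n\Phi]$, all in parallel.
In a run with current anchor set $A$, an arriving point $x$ becomes an anchor with probability
$q_x:=\min\{1,D(x,A)/G\}$, where $D(x,\emptyset)=\infty$.
Otherwise, $\bar x$ is set permanently to its nearest current anchor.
The run maintains $\Delta$ and the counters $n_b$.
It is aborted once $m>B$ or $\Delta>BG$, for a suitable $B=O(k\log n)$.

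Consider the run with $\Delta^\star\le G<2\Delta^\star$, ignoring abortion.
Fix a center set attaining $\Delta^\star$, and let $r(x)\le G$ be the cost of $x$ in it.
Group the points by their center, and by which of the intervals $[0,G/n]$ and $(2^{j-1}G/n,2^jG/n]$, $j\ge1$, contains $r(x)$.
There are $O(k\log n)$ groups.
In each group, the sum of $q_x$ up to and including the group's first anchor has expectation at most $1$.
Every later point of the group has $D(x,A)\le2^{z-1}(3r(x)+G/n)$,
so all these points together contribute at most $2^{z+1}$ to $\sum_xq_x$.
Thus $\E\sum_xq_x=O(k\log n)$.
Since $\E m=\E\sum_xq_x$ and $\Delta\le G\sum_xq_x$, this run survives with probability $0.98$.
In that case, by~\eqref{eqn:medoid}, the surviving run with smallest $G$ has $m\le B$ and $\Delta\le4B\cdot\OPT$.

\emph{Sampling.}
Let $s:=\lceil C_zBk^4(4B/\epsilon)^{4z}\rceil$. After assigning $x$, each live run computes
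\[
  \tilde\mu(x):=\frac{D(x,\bar x)}{2\Delta}+\frac1{2n_{\bar x}}
  \qquad\text{and}\qquad
  w_x:=\max\{1,\lfloor1/(s\tilde\mu(x))\rfloor\}
\]
from its \emph{current} values of $\Delta$ and $n_{\bar x}$.
Using a fresh coin, it stores $(x,\bar x,w_x)$ with probability $1/w_x$.
The counters only grow, so $\tilde\mu(x)$ is at least the final score $\mu(x)$, and the weights are $s$-admissible.
At the end, we take the surviving run with smallest $G$ and balance its sample as in Algorithm~\ref{alg:sample}.
The choice of this run, its anchoring and its weights are all independent of the sampling coins.
Hence Proposition~\ref{prop:anchored} applies with $\alpha=4B$.

\emph{Resources.}
By the usual bound on harmonic sums, $2\sum_x\tilde\mu(x)\le1+\ln(n\Phi)+B(1+\ln n)$ in every run.
Since $1/w_x\le2s\tilde\mu(x)$, the expected total number of stored points is $\poly(k\epsilon^{-1}\log(n\Phi))$.
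We declare failure if it exceeds $100$ times this bound.
An update takes time $O(B)$ per run, and the total failure probability is at most $0.02+0.05+0.01<0.1$.
\end{proof}

\section{Lower Bounds for Nearly PSD Kernels}

Both constructions violate the first inequality of Fact~\ref{fact:tri}:
they contain points that coincide, yet look slightly different from a third point.
We specify $D$, and take $K:=-D/2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first part, let $X=\{a_1,\dots,a_{n/2},b_1,\dots,b_{n/2}\}$ and
\[
  D(a_i,a_j)=D(b_i,b_j)=0,\qquad D(a_i,b_j)=1+\eta\cdot\mathbf 1[i=j].
\]
This kernel is $\eta$-nearly PSD, as seen by placing every $a_i$ at $0\in\R$ and every $b_i$ at $1$.
Suppose that $S$ contains neither $a_i$ nor $b_i$.
Let $P_1=\{a_i,b_i\}$, and let $P_2$ and $P_3$ consist of the remaining $a$'s and the remaining $b$'s, respectively.
Then $\cost(\calP)=\cost(P_1)=(1+\eta)/2\le1$.
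Every $y\in S$ has $D(a_i,y)+D(b_i,y)=1$, so $\cost(P_1,P'_1)=1/2$ for every choice of two copies $P'_1$ from $S$.
Thus $\err(\calP,\calP')\ge\eta/2>\epsilon\cost(\calP)$ for all $\calP'$ with the same cluster sizes.
A partition $\epsilon$-coreset must therefore contain a point from each of the $n/2$ pairs.

For the second part, let $t:=\lceil8/\eta\rceil$ and $r:=\lfloor n/t\rfloor-1$.
The universe consists of disjoint $t$-point sets $A_1,\dots,A_r$ and $B_1,\dots,B_r$.
Let $D_0$ be the squared Euclidean distance when the points of $\bigcup_jA_j$ are at the origin
and those of $\bigcup_jB_j$ are orthonormal.
Let $D$ agree with $D_0$, except that $D(a,b)=1-\eta$ whenever $a\in A_j$ and $b\in B_j$ for the same $j$.

We reduce from the indexing problem, in which Alice holds $I\subseteq[r]$ and Bob must decide whether his index $j$ lies in $I$.
Its randomized one-way communication complexity is $\Omega(r)$~\cite{KNR99}.
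Alice streams $A_i$ for all $i\in I$, and then Bob streams $B_j$.
If $j\in I$, the partition into $A_j\cup B_j$ and the remaining points costs
\[
  \frac{2t(t-1)+2t^2(1-\eta)}{4t}\le t(1-\eta/2).
\]
If $j\notin I$, a nonempty cluster with $p$ points of $B_j$ and $q$ other points costs $(p(p-1)+pq)/(p+q)\ge p-1$.
Every $2$-partition then costs at least $t-2\ge t(1-\eta/4)$.
The ratio between the two bounds exceeds $1+\eta/4$,
so the memory state of the algorithm solves the indexing problem, and it must have $\Omega(r)=\Omega(\eta n)$ bits.
\end{proof}

\begin{thebibliography}{KLRSZ26}

\bibitem[AFKK03]{AFKK03}
N.~Alon, W.~Fernandez de la Vega, R.~Kannan, and M.~Karpinski.
Random sampling and approximation of MAX-CSPs.
\emph{J. Comput. Syst. Sci.}, 2003.

\bibitem[AV07]{AV07}
D.~Arthur and S.~Vassilvitskii.
$k$-means++: The advantages of careful seeding.
In \emph{SODA}, 2007.

\bibitem[BCLSV12]{BCLSV12}
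C.~Borgs, J.~Chayes, L.~Lov\'asz, V.~S\'os, and K.~Vesztergombi.
Convergent sequences of dense graphs II. Multiway cuts and statistical physics.
\emph{Ann. of Math.}, 2012.

\bibitem[CLSS22]{CLSS22}
V.~Cohen-Addad, K.~G. Larsen, D.~Saulpic, and C.~Schwiegelshohn.
Towards optimal lower bounds for $k$-median and $k$-means coresets.
In \emph{STOC}, 2022. arXiv:2202.12793.

\bibitem[CS10]{CS10}
A.~Czumaj and C.~Sohler.
Small space representations for metric min-sum $k$-clustering and their applications.
\emph{Theory Comput. Syst.}, 2010.

\bibitem[DK26]{DK26}
A.~Dallal and R.~Krauthgamer.
Dimension reduction and coresets for min-sum $k$-clustering.
arXiv:2610.38920, 2026.

\bibitem[FKKR03]{FKKR03}
W.~Fernandez de la Vega, M.~Karpinski, C.~Kenyon, and Y.~Rabani.
Approximation schemes for clustering problems.
In \emph{STOC}, 2003.

\bibitem[FL11]{FL11}
D.~Feldman and M.~Langberg.
A unified framework for approximating and clustering data.
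In \emph{STOC}, 2011.

\bibitem[FLH15]{FLH15}
A.~Feragen, F.~Lauze, and S.~Hauberg.
Geodesic exponential kernels: When curvature and linearity conflict.
In \emph{CVPR}, 2015.

\bibitem[FRV17]{FRV17}
G.~Fran\c{c}a, M.~L. Rizzo, and J.~T. Vogelstein.
Kernel $k$-groups via Hartigan's method.
arXiv:1710.09859, 2017.

\bibitem[GGR98]{GGR98}
O.~Goldreich, S.~Goldwasser, and D.~Ron.
Property testing and its connection to learning and approximation.
\emph{J. ACM}, 1998.

\bibitem[GHBO98]{GHBO98}
T.~Graepel, R.~Herbrich, P.~Bollmann-Sdorra, and K.~Obermayer.
Classification on pairwise proximity data.
In \emph{NIPS}, 1998.

\bibitem[HB97]{HB97}
T.~Hofmann and J.~M. Buhmann.
Pairwise data clustering by deterministic annealing.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 1997.

\bibitem[HB04]{HB04}
B.~Haasdonk and C.~Bahlmann.
Learning with distance substitution kernels.
In \emph{DAGM Symposium}, 2004.

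\bibitem[HHLX26]{HHLX26}
J.~Hu, L.~Huang, J.~Li, and B.~Xu.
Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics.
arXiv:2610.34373, 2026.

\bibitem[HM04]{HM04}
S.~Har-Peled and S.~Mazumdar.
On coresets for $k$-means and $k$-median clustering.
In \emph{STOC}, 2004.

\bibitem[JKLZ21]{JKLZ21}
S.~H.-C. Jiang, R.~Krauthgamer, J.~Lou, and Y.~Zhang.
Coresets for kernel clustering.
arXiv:2110.02898, 2021.

\bibitem[KLRSZ26]{KLRSZ26}
Karthik C.~S., E.~Lee, Y.~Rabani, C.~Schwiegelshohn, and S.~Zhou.
A fixed parameter sublinear time approximation scheme for metric min-sum clustering.
arXiv:2610.15148, 2026.

\bibitem[KNR99]{KNR99}
I.~Kremer, N.~Nisan, and D.~Ron.
On randomized one-round communication complexity.
\emph{Comput. Complexity}, 1999.

\bibitem[LS10]{LS10}
M.~Langberg and L.~J. Schulman.
Universal $\epsilon$-approximators for integrals.
In \emph{SODA}, 2010.

\bibitem[Mau16]{Mau16}
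A.~Maurer.
A vector-contraction inequality for Rademacher complexities.
In \emph{ALT}, 2016.

\bibitem[Mey01]{Mey01}
A.~Meyerson.
Online facility location.
In \emph{FOCS}, 2001.

\bibitem[OG19]{OG19}
D.~Oglic and T.~G\"artner.
Scalable learning in reproducing kernel Kre\u{\i}n spaces.
In \emph{ICML}, 2019. arXiv:1809.02157.

\bibitem[PSS26]{PSS26}
M.~Prabhu, C.~Schwiegelshohn, and S.~Shyam.
The price of capacities for clustering coresets.
arXiv:2612.07399, 2026.

\bibitem[RLKB03]{RLKB03}
V.~Roth, J.~Laub, M.~Kawanabe, and J.~M. Buhmann.
Optimal cluster preserving embedding of nonmetric proximity data.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2003.

\bibitem[SS24]{SS24}
A.~Shapira and H.~Stagni.
A tight bound for testing partition properties.
In \emph{SODA}, 2024.

\bibitem[Sza13]{Sza13}
B.~Szalkai.
Generalizing $k$-means for an arbitrary distance matrix.
arXiv:1303.6001, 2013.

\bibitem[TN95]{TN95}
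T.~Tokuyama and J.~Nakano.
Efficient algorithms for the Hitchcock transportation problem.
\emph{SIAM J. Comput.}, 1995.

\bibitem[Wei16]{Wei16}
D.~Wei.
A constant-factor bi-criteria approximation guarantee for $k$-means++.
In \emph{NIPS}, 2016.

\bibitem[Zin03]{Zin03}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\end{thebibliography}

\end{document}
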